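# Chained Wasserstein Bounds Are Optimal for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a learning algorithm can overfit when the gradient of the loss is Lipschitz in the data. For every compact hypothesis space, every data distribution with a finite first moment, and every sample size, the largest expected generalisation error equals a majorising measure integral, up to universal constants. The chained Wasserstein bound attains this value, also under a constraint on the mutual information. No further assumption on the tails of the data is needed, because the largest expected maximum of $N$ Lipschitz empirical processes always behaves like a concave function of $\log N$. The same mechanism gives a transport-information inequality that holds on average as soon as Lipschitz functions have bounded variance. Hence, for Lipschitz losses and gradients, the standard and chained mutual information bounds extend to heavy-tailed data.

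## 1 Introduction

A learning algorithm is tuned on a finite sample but judged on new data, and generalisation bounds control the difference between the two. Information-theoretic bounds do so by measuring the dependence between the sample and the chosen hypothesis. Russo and Zou (2019) and Xu and Raginsky (2017) used the Mutual Information (MI) for subgaussian losses, and Lopez and Jog (2018) used the Wasserstein distance for Lipschitz losses. Bu et al. (2019) and Rodríguez-Gálvez et al. (2021) refined these results by treating one training point at a time.

Asadi et al. (2018) brought in the geometry of the hypothesis space through chaining, an approach developed further by Zhou et al. (2022) and Chu and Raginsky (2023). Our starting point is the work of Clerico et al. (2022), who obtained a chained Wasserstein bound for losses whose gradient is Lipschitz in the data. They illustrated its strength on examples, compared it with the MI bounds when the sample satisfies a transport inequality, and left open its dependence on the sample size.

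The sharpness of chaining is well understood for particular kinds of noise. For Gaussian processes it is the majorising measure theorem of Fernique (1975) and Talagrand (1987), which Liu (2025, 2026) extended to a prescribed index law and a prescribed MI. There are versions for Bernoulli processes (Bednorz and Latała, 2014), and for independent coordinates with regular moments or log-concave tails (Latała and Tkocz, 2015; Hu et al., 2026). Closest to our setting, Talagrand (1990) studied the worst process under an Orlicz condition on the increments. In all these results the tail behaviour is prescribed.

Tails also limit the comparison of transport with information. The inequality of Bobkov and Götze (1999) holds only if all Lipschitz functions are subgaussian. Under moment assumptions, one usually replaces the MI with a stronger dependence measure (Jiao et al., 2017), or pays for an envelope of the loss (Steinke and Zakynthinou, 2020). For Lipschitz losses this envelope is the distance between two data points, which typically grows like the square root of their dimension.

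### 1.1 Our contributions

We address two questions. *How large can the generalisation error be when the gradient of the loss is Lipschitz in the data? How are the Wasserstein and MI bounds related when no transport inequality holds?*

Theorem 5 answers the first with a majorising measure theorem that holds for *every* data distribution with a finite first moment. The data enter through a single function, the profile $\omega_m$. The theorem also shows that the chained Wasserstein bound is optimal up to a universal constant.

Theorems 2 and 3 answer the second. The profile gives the largest average transport cost that a given MI allows, and a bound on the variance of Lipschitz functions is enough to control it. We deduce MI bounds for heavy-tailed data, a high-probability bound, and results on the scaling with the sample size.

The main new fact is that the regularity which chaining requires of the noise is automatic for Lipschitz functions, because they are stable under maxima. Once this is known, our converse follows the partitioning scheme of Talagrand (1992). Related ideas appear elsewhere. Milman (2009) and Gozlan et al. (2015) upgraded weak concentration to exponential concentration, assuming respectively convexity and dimension-free concentration. Averaged transport inequalities, and the removal of an exceptional set to obtain concentration, appear in ergodic theory in the study of extremality (see Austin, 2018). Random sub-samples were used in MI bounds by Negrea et al. (2019).

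Our converse concerns the worst loss and algorithm in the class. It does not give a lower bound for each fixed loss.

## 2 Preliminaries

Let $(\mathcal X,d_{\mathcal X})$ be a complete separable metric space. Let $\mathbb P_X$ be a law on $\mathcal X$ that has a finite first moment and is not a point mass. The sample $S=(X_1,\dots,X_m)$ is i.i.d. with law $\mathbb P_X$. The hypothesis space $(\mathcal W,d_{\mathcal W})$ is a compact metric space of diameter $\Delta>0$, with closed balls $B(w,\varepsilon)$. An algorithm is a Markov kernel $\mathbb P_{W|S}$. For a measurable loss with $\ell(w,\cdot)\in L^1(\mathbb P_X)$, we set
$$g_S(w)=\mathbb E[\ell(w,X)]-\frac1m\sum_{i=1}^m\ell(w,X_i),\qquad \mathcal G=\mathbb E[g_S(W)].$$

We call $\ell$ *admissible* if $x\mapsto\ell(w,x)-\ell(w',x)$ is $d_{\mathcal W}(w,w')$-Lipschitz for all $w,w'$. For $C^1$ losses on a convex body in $\mathbb R^d$, this says exactly that $x\mapsto\nabla_w\ell(w,x)$ is $1$-Lipschitz. Other Lipschitz constants follow by scaling.

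Let $\mathfrak W$ be the $1$-Wasserstein distance, and let $U$ be uniform on $\{1,\dots,m\}$ and independent of everything else. For any $V$ jointly distributed with $S$, define
$$\mathcal T(V)=\mathbb E\big[\mathfrak W(\mathbb P_X,\mathbb P_{X_U|V})\big].$$

A *refining sequence of nets* consists of radii $\varepsilon_k\downarrow0$ and measurable maps $\pi_k:\mathcal W\to\mathcal W$ with finite range, such that $\pi_0$ is constant, $d_{\mathcal W}(w,\pi_k(w))\le\varepsilon_k$, and $\pi_{k-1}\circ\pi_k=\pi_{k-1}$. With $W_k=\pi_k(W)$, every admissible loss satisfies
$$|\mathcal G|\le\sum_{k\ge1}\varepsilon_{k-1}\mathcal T(W_k).\tag{1}$$
Indeed, $g_S$ is Lipschitz in $w$ with an integrable constant, so $\mathcal G=\sum_k\mathbb E[g_S(W_k)-g_S(W_{k-1})]$. Conditioning the $k$-th term on $W_k$ gives (1).

For permutation-invariant algorithms, (1) is the individual-sample chained Wasserstein bound of Clerico et al. (2022). In general it is no larger than their bound, by convexity of $\mathfrak W$.

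### 2.1 Further notation and conventions

The letters $C,c$ denote positive universal constants, which may change from line to line, and $\asymp$ means equality up to such constants. MI is measured in nats. We write $\mathrm{Lip}$ for the $1$-Lipschitz functions on $\mathcal X$, and $\mathrm{Lip}_0$ for those with mean zero. We set
$$Z_f=\sum_{i=1}^m\big(f(X_i)-\mathbb Ef\big),\qquad \sigma^2=\sup_{f\in\mathrm{Lip}}\operatorname{Var}f(X)\in(0,\infty].$$
The quantity $\sigma^2$ is the spread constant of Alon et al. (1998).

The supremum in Kantorovich duality can be taken over a fixed countable family. Hence
$$\mathcal T(V)=\frac1m\sup\mathbb E[Z_{f_V}],\tag{2}$$
where the supremum is over measurable maps $v\mapsto f_v\in\mathrm{Lip}_0$ taking finitely many values. By data processing, we may therefore assume that $V$ is finite-valued when bounding $\mathcal T(V)$ in terms of MI. We also use the standard inequality $I(V;X_U)\le I(V;S)/m$.

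## 3 General results

### 3.1 Bounds at a single scale

**Definition 1 (Profile).** For $t\in[0,\infty]$, let
$$\omega_m(t)=\frac1m\sup\Big\{\mathbb E\max_{f\in F}Z_f:\ F\subset\mathrm{Lip}\text{ finite},\ 1\le|F|\le2^t\Big\}.$$

The profile is non-decreasing and vanishes on $[0,1)$. It is bounded by the expected Wasserstein distance between $\mathbb P_X$ and the empirical measure. Since $\mathbb E\max(Z_f,Z_{f'})=\mathbb E|Z_{(f-f')/2}|$, we have
$$\omega_m(1)=\frac1m\sup_{f\in\mathrm{Lip}}\mathbb E|Z_f|\le\frac{\sigma}{\sqrt m}.$$

Our first result is a transport-information inequality that needs no exponential moments.

**Theorem 2.** *Let $V$ be jointly distributed with $X\sim\mathbb P_X$, and write $I=I(V;X)$. For every integer $n\ge1$,*
$$\mathbb E\big[\mathfrak W(\mathbb P_X,\mathbb P_{X|V})\big]\le C\,\omega_n(1)\,(1+nI).$$
*In particular, if $\sigma<\infty$, then*
$$\mathbb E\big[\mathfrak W(\mathbb P_X,\mathbb P_{X|V})\big]\le C\sigma\big(\sqrt I+I\big).\tag{3}$$
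*Conversely, if (3) holds for all $V$ with a constant $K$ in place of $C\sigma$, then $K\ge c\sigma$.*

*Proof sketch.* We construct one function $h$, with small mean, such that every $f\in\mathrm{Lip}_0$ has exponential tails above $h$. The mean of $h(X)$ does not depend on how $X$ is coupled with $V$, and the rest is handled by a change of measure. The full proof is in Appendix A.

The next theorem gives the sharp relation between transport and information for a whole sample.

**Theorem 3.** *For all $1\le t\le t'<\infty$,*
$$\omega_m(t')\le C\,\frac{t'}{t}\,\omega_m(t).\tag{4}$$
*Moreover, for all $t\in[1,\infty]$,*
$$\omega_m(t)\le\sup_{I(V;S)\le t}\mathcal T(V)\le C\,\omega_m(t).\tag{5}$$

*Proof sketch.* After removing $h$, each function splits into a bounded part and rare large values. The large values have exponential moments. For the bounded part, a random sub-sample keeps a proportional share of the maximum and at most that share of the information, so a much smaller family can imitate the maximiser. The full proof is in Appendix B.

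Moment bounds alone do not imply (4), since $N$ centred functions of variance one can have an expected maximum of order $\sqrt N$.

### 3.2 Chained bounds

If each $\ell(w,\cdot)$ is $1$-Lipschitz, then $|\mathcal G|\le\mathcal T(W)$. Combining this and (1) with (3) gives the following.

**Corollary 4 (MI bounds without subgaussianity).** *Assume $\sigma<\infty$, and let $\phi(x)=\sqrt x+x$. If $\ell(w,\cdot)\in\mathrm{Lip}$ for all $w$, then $|\mathcal G|\le C\sigma\,\phi(I(W;S)/m)$. If $\ell$ is admissible, then for any refining sequence of nets*
$$|\mathcal G|\le C\sigma\sum_{k\ge1}\varepsilon_{k-1}\,\phi\Big(\frac{I(W_k;S)}m\Big).$$

We now state the main result. Fix an information budget $b\in[2,\infty]$, and consider the algorithms with $I(W;S)\le b$. We define three quantities.

- $\mathcal R$ is the supremum of $|\mathcal G|$ over these algorithms and all admissible losses.
- $\mathcal B$ is the infimum, over refining sequences of nets, of the supremum over these algorithms of the right-hand side of (1).
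- $\mathcal M$ is the following infimum over probability measures $\mu$ on $\mathcal W$:
$$\mathcal M=\inf_\mu\sup_{w\in\mathcal W}\int_0^\Delta\omega_m\Big(b\wedge\log_2\frac2{\mu(B(w,\varepsilon))}\Big)\,\mathrm d\varepsilon .$$

**Theorem 5.** *For every $\mathcal W$, $\mathbb P_X$, $m$ and $b$ as above,*
$$\mathcal R\asymp\mathcal B\asymp\mathcal M.$$

*Proof sketch.* A measure $\mu$ assigns code lengths to the cells of suitable nets, and a variable-length form of (5) bounds each term of (1). Conversely, if $\mathcal M$ is large, then $\mathcal W$ contains a well-separated tree. We attach extremal Lipschitz functions to its nodes and let the algorithm descend greedily. The full proof is in Appendix C.

If $\mathcal W\subset\mathbb R^d$, the lower bound already holds for bounded losses that are smooth in $w$ with bounded gradient.

## 4 A few concrete examples

For a ball, the integral reduces to one value of the profile. A model with $d$ parameters is then as hard to control as $2^d$ Lipschitz functions.

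**Proposition 6.** *If $\mathcal W$ is the unit ball of a $d$-dimensional normed space, then $\mathcal R\asymp\omega_m(b\wedge d)$.*

*Proof.* The uniform measure satisfies $\mu(B(w,\varepsilon))\ge(\varepsilon/2)^d$. By (4), the integrand in $\mathcal M$ is then at most $C(1+\log_2(2/\varepsilon))\,\omega_m(b\wedge d)$, which is integrable. Conversely, $\mathcal W$ contains $2^d$ points at mutual distance greater than $1/2$. So for any $\mu$, one of them satisfies $\mu(B(w,1/4))\le2^{-d}$. ∎

**Example 1 (Heavy tails).** Let $X=(e^{G_1},\dots,e^{G_D})$ in Euclidean $\mathbb R^D$, with independent standard normal $G_j$ and $D\ge8$. The Gaussian Poincaré inequality gives
$$\sigma^2\le\mathbb E\max_je^{2G_j}\le\inf_{p\ge1}D^{1/p}e^{2p}=e^{2\sqrt{2\log D}}.$$
So Corollary 4 holds with $\sigma\le D^{o(1)}$, while the envelope $\mathbb E[\|X-X'\|^2]^{1/2}$ has order $\sqrt D$.

The average over $V$ in (3) is essential here. Mix $\mathbb P_X$ with its conditioning on $\{e^{G_1}>x\}$, giving the latter weight $x^{-1/2}$. As $x\to\infty$, the relative entropy with respect to $\mathbb P_X$ tends to zero and the Wasserstein distance diverges.

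The linear term in (3) is also needed. For independent standard exponential coordinates, the Poincaré inequality gives $\sigma\le2$. The index of the largest coordinate has $I=\log D$ and average transport cost at least $\log D-1$.

**Example 2 (Low-dimensional data).** Let $X$ be uniform on $[0,1]^D$, with $D\ge3$. With constants depending only on $D$, we have for $t\ge1$
$$\omega_m(t)\asymp\frac{(t\wedge m)^{1/2-1/D}}{\sqrt m}.\tag{6}$$

To prove this, put $L=\lfloor D^{-1}\log_2(t\wedge m)\rfloor$. For the upper bound we chain on the data space. Expand each $f\in\mathrm{Lip}$ in dyadic martingale differences up to level $L$. The difference at level $l$ has size $O(2^{-l})$ and is constant on $2^{lD}$ cubes. It therefore contributes $O(2^{-l}2^{lD/2}/\sqrt m)$ in expectation, even after a supremum over all $f$. The remainder has size $O(2^{-L})$, and contributes $O(2^{-L}\sqrt{(t\wedge m)/m})$ by Hoeffding's lemma.

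For the lower bound, take all the functions $\sum_Q\pm f_Q$, where $Q$ ranges over the cubes of level $L$ and $f_Q$ is the distance to $\mathbb R^D\setminus Q$. Lemma 10(iii) gives $\mathbb E|Z_{f_Q}|\ge c_D2^{-L}\sqrt{m2^{-LD}}$, and we sum over $Q$.

Thus the exponent $1/2$ in the Gaussian majorising measure integral becomes $1/2-1/D$.

## 5 A chained high-probability bound

The same arguments give a bound that holds for all hypotheses at once. Heavy tails cost an additive term that does not involve the complexity of $\mathcal W$.

**Proposition 7.** *Fix an admissible loss, a point $w_0\in\mathcal W$, a probability measure $\mu$ on $\mathcal W$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $w\in\mathcal W$,*
$$|g_S(w)-g_S(w_0)|\le C\int_0^\Delta\omega_m\Big(\log_2\frac2{\mu(B(w,\varepsilon))}\Big)\mathrm d\varepsilon+\frac{C\Delta\,\omega_m(1)}\delta .$$

The proof is in Appendix C. By (3) and (5), one may substitute $\omega_m(t)\le C\sigma(\sqrt{t/m}+t/m)$.

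## 6 Comparison of chained and unchained bounds

For an admissible loss, the unchained Wasserstein bound is $|\mathcal G|\le\Delta\,\mathcal T(W)$. By Theorem 3, its worst value under the budget $b$ has order $\Delta\,\omega_m(b)$. In the worst case, chaining therefore gains a factor of order $\Delta\,\omega_m(b)/\mathcal M$, and no other valid bound can gain more.

For instance, take the data of Example 2, a unit ball of dimension $d\le m$, and $b=\infty$. The unchained bound gives $m^{-1/D}$, and subgaussian chaining gives $\sqrt{d/m}$. The chained Wasserstein bound gives the correct order, $d^{-1/D}\sqrt{d/m}$.

## 7 Scaling with the sample size

In the over-parameterised regime, the profile is governed by the number of bits per training point.

**Proposition 8.** *For every integer $l\ge1$,*
$$\omega_1(l)-\omega_1(\log_2m)\le\omega_m(ml)\le C\,\omega_1(l).$$

*Proof.* If $I(V;S)\le ml$, then $I(V;X_U)\le l$. The upper bound follows by applying (5) to $S$ and to the single draw $X_U$.

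For the lower bound, take $F\subset\mathrm{Lip}_0$ with $|F|\le2^l$, and form all maxima of $m$ members of $F$. These are at most $2^{ml}$ functions in $\mathrm{Lip}$, each with mean at most $\omega_1(\log_2m)$. One of them equals $\max_{f\in F}f(X_i)$ at every $X_i$. ∎

By Lemma 10(i), the subtracted term is at most $\sigma\lceil\log_2m\rceil$. The law of robustness of Bubeck and Sellke (2021) rests on an upper bound of this type, proved under Gaussian isoperimetry. Proposition 8 gives a two-sided version for arbitrary data.

Clerico et al. (2022) also consider the full-sample bound $m^{-1/2}\,\mathbb E[\mathfrak W(\mathbb P_S,\mathbb P_{S|W})]$, where $\mathcal X^m$ carries the $\ell_2$ product metric. We can say exactly when its factor $m^{-1/2}$ gives the true worst-case rate.

**Proposition 9.** *Let $\mathcal X$ be Euclidean $\mathbb R^D$, and fix $t\in[1,\infty)$. Then*
$$\sup_m\ \sup_{I(V;S)\le t}\mathbb E[\mathfrak W(\mathbb P_S,\mathbb P_{S|V})]<\infty$$
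*if, and only if, $\mathbb P_X$ satisfies a Poincaré inequality.*

*Proof.* Let $a_m$ be the supremum of $\mathbb E|f(S)-\mathbb Ef(S)|$ over $1$-Lipschitz functions on $\mathcal X^m$. Theorem 3, applied to one draw from $\mathbb P_S$, places the inner supremum between $a_m$ and $Cta_m$. A Poincaré inequality tensorises, and so bounds $a_m$.

Conversely, suppose $a_m\le a$ for all $m$, and let $\mathbb P_S(A)\ge1/2$. The distance to $A$ has mean at most $2a$, so it exceeds $8a$ with probability at most $1/4$. Gozlan et al. (2015) proved that such an estimate implies a Poincaré inequality, provided it holds for all $m$ and $A$ with a fixed radius and a fixed probability below $1/2$. ∎

## 8 Conclusion

For losses with Lipschitz gradient in the data, the worst generalisation error is a majorising measure integral, and the chained Wasserstein bound attains it for every data distribution with a finite first moment. Two questions remain. We have not characterised the worst error when the law of $W$ is prescribed. Also, the profile must still be evaluated for each distribution, and a general geometric formula for it would be of interest.

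## References

- N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *GAFA*, 1998.
- A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
- S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Y. Bu, S. Zou, and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. *ISIT*, 2019.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- Y. Chu and M. Raginsky. A unified framework for information-theoretic generalization bounds. *NeurIPS*, 2023.
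- E. Clerico, A. Shidani, G. Deligiannidis, and A. Doucet. Chained generalisation bounds. *COLT*, 2022.
- X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *École d'Été de Saint-Flour IV*, 1975.
- N. Gozlan, C. Roberto, and P.-M. Samson. From dimension free concentration to the Poincaré inequality. *Calc. Var. PDE*, 2015.
- X. Hu, H. Wang, and X. Wu. Majorizing measures for canonical processes with log-concave tails. *arXiv:2609.13959*, 2026.
- J. Jiao, Y. Han, and T. Weissman. Dependence measures bounding the exploration bias for general measurements. *ISIT*, 2017.
- R. Latała and T. Tkocz. A note on suprema of canonical processes based on random variables with regular moments. *Electron. J. Probab.*, 2015.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- J. Liu. Simple and sharp generalization bounds via lifting. *arXiv:2508.18682*, 2025.
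- J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. *arXiv:2604.14061*, 2026.
- A. T. Lopez and V. Jog. Generalization error bounds using Wasserstein distances. *ITW*, 2018.
- E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.
- J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, and D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.
- B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021.
- D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory*, 2019.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
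- M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.*, 1990.
- M. Talagrand. A simple proof of the majorizing measure theorem. *GAFA*, 1992.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *arXiv:2201.12192*, 2022.

## Appendix A. The common envelope

Throughout the appendices we write
$$\alpha=\omega_1,\qquad\beta=m\,\omega_m,\qquad\kappa=\beta(1)=\sup_{f\in\mathrm{Lip}}\mathbb E|Z_f|.$$
Conditioning on $X_1$ and using Jensen's inequality gives $\alpha\le\beta$. In particular, $0<\alpha(1)\le\kappa$.

### A.1 Elementary estimates

**Lemma 10.**

(i) *For integers $k,l\ge0$, we have $\alpha(k+l)\le\alpha(k)+\alpha(l)$.*

(ii) *For $f\in\mathrm{Lip}_0$, we have $m\,\mathbb E(|f|-4\kappa)_+\le4\kappa$.*

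(iii) *If $|u|\le\theta$ and $a=\mathbb E|Z_u|$, then $m\operatorname{Var}u\le3a^2+2a\theta$.*

*Proof.* (i) Split $2^{k+l}$ functions of $\mathrm{Lip}_0$ into $2^k$ groups of size $2^l$. The maximum of each group is in $\mathrm{Lip}$ and has mean at most $\alpha(l)$. After centring, these $2^k$ functions have expected maximum at most $\alpha(k)$.

(ii) Let $M=\max_i|f(X_i)|$. With independent random signs $\epsilon_i$, symmetrisation gives $\mathbb EM\le\mathbb E|\sum_i\epsilon_if(X_i)|\le2\kappa$. Hence $\mathbb P(M\le4\kappa)\ge1/2$. The events that $i$ is the only index with $|f(X_i)|>4\kappa$ are disjoint. By independence,
$$2\kappa\ge\mathbb E(M-4\kappa)_+\ge\tfrac m2\,\mathbb E(|f|-4\kappa)_+.$$

(iii) Let $v=\mathbb EZ_u^2$. Then $\mathbb EZ_u^4\le3v^2+4\theta^2v$, and Hölder's inequality gives $v^3\le a^2\,\mathbb EZ_u^4$. Thus $v^2\le3a^2v+4a^2\theta^2$, which implies the claim. ∎

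### A.2 Construction of the envelope

For integers $k\ge1$, set $\theta_k=128(\kappa+\alpha(k))$. By Lemma 10(i),
$$\theta_{jk}\le j\theta_k\quad(j\ge1),\qquad\theta_k\le256\,k\kappa,\qquad\theta_k\le256\,\beta(k).$$

**Lemma 11.** *There is a non-negative $h\in\mathrm{Lip}$ with $m\,\mathbb Eh\le6\kappa$ such that, for all $f\in\mathrm{Lip}_0$ and all integers $k\ge1$,*
$$\mathbb P_X(f>h+\theta_k)\le2^{-k}/m.$$

*Proof.* Fix an integer $n\ge0$. Let $\tau=2^{n+6}\kappa$, and let $N_n\le\infty$ be the supremum of $2^k$ over the integers $k$ with $\alpha(k)\le2^n\kappa$. Start from $h_{n,0}=0$. For integers $1\le j\le N_n$, define
$$\delta_j=\sup_{f\in\mathrm{Lip}_0}\mathbb E(f-\tau-h_{n,j-1})_+ .$$
Choose $f_j\in\mathrm{Lip}_0$ attaining at least half of this supremum, and set $h_{n,j}=\max(h_{n,j-1},f_j-\tau)$.

Then $h_{n,j}=(M_j-\tau)_+$, where $M_j=\max_{i\le j}f_i$ is in $\mathrm{Lip}$ and has mean at most $2^n\kappa$. Lemma 10(ii) gives $m\,\mathbb E(M_j-(2^n+4)\kappa)_+\le4\kappa$. Since $\tau-(2^n+4)\kappa\ge2^{n+5}\kappa$, we obtain
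$$m\,\mathbb Eh_{n,j}\le4\kappa,\qquad m\,\mathbb P_X(h_{n,j}>0)\le2^{-n-3}.$$

Let $h=\sup_{n,j}h_{n,j}$. The functions $h_{n,j}$ increase with $j$, so $\mathbb P_X(h>0)\le1/(4m)$. In particular $h$ vanishes somewhere, and is therefore finite and $1$-Lipschitz. We have $\frac34\mathbb Eh\le\mathbb E|h-\mathbb Eh|\le\kappa$, so $\mathbb Eh\le2\kappa$. By Lemma 10(ii) again,
$$m\,\mathbb Eh\le6\kappa m\,\mathbb P_X(h>0)+m\,\mathbb E(h-\mathbb Eh-4\kappa)_+\le6\kappa.$$

Finally, given $k$, take the least $n\ge0$ with $\alpha(k)\le2^n\kappa$. Then $2^k\le N_n$ and $2^n\kappa\le\kappa+2\alpha(k)$. For this $n$, the $\delta_j$ are non-increasing and $\mathbb Eh_{n,j}-\mathbb Eh_{n,j-1}\ge\delta_j/2$. Summing over $j\le2^k$ gives, for all $f\in\mathrm{Lip}_0$,
$$\mathbb E(f-\tau-h)_+\le\delta_{2^k}\le8\kappa\,2^{-k}/m.$$
Since $\tau+8\kappa\le\theta_k$, Markov's inequality concludes the proof. ∎

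We use the envelope through the following decomposition. Set $H=4\kappa+\sum_ih(X_i)$, so that $\mathbb EH\le10\kappa$.

**Lemma 12.** *Fix an integer $l\ge1$, and put $\theta=\theta_l$ and $\lambda=l/(4\theta)$. For $f\in\mathrm{Lip}_0$, let $u_f\in\mathrm{Lip}$ be $f$ clipped to $[-\theta,\theta]$, and let $q_f=(f-h-\theta)_+$. Then*
$$f\le(u_f-\mathbb Eu_f)+q_f+h+\frac{4\kappa}m,\qquad m\operatorname{Var}u_f\le5\theta^2,\qquad\mathbb Ee^{\lambda q_f}\le1+\frac2m.$$
*Consequently, $R_f=\sum_iq_f(X_i)$ satisfies*
$$Z_f\le Z_{u_f}+R_f+H,\qquad\mathbb Ee^{\lambda R_f}\le e^2.\tag{7}$$

*Proof.* We have $f\le u_f+(f-\theta)_+\le u_f+h+q_f$. Also $\mathbb Eu_f\le\mathbb E(-f-\theta)_+\le4\kappa/m$, by Lemma 10(ii). The variance bound follows from Lemma 10(iii), as $\kappa\le\theta$. For $j\ge1$, Lemma 11 and $\theta_{jl}\le j\theta$ give $\mathbb P_X(q_f>(j-1)\theta)\le2^{-jl}/m$. Hence
$$\mathbb Ee^{\lambda q_f}-1\le\frac1m\sum_{j\ge1}\big(e^{1/4}/2\big)^{jl}\le\frac2m.$$
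Summing over the sample and using independence gives (7). ∎

### A.3 Proof of Theorem 2

Apply Lemma 12 with $m=n$ and $l=1$, so that $\kappa=n\,\omega_n(1)$ and $\theta\le256\kappa$. Let $v\mapsto f_v\in\mathrm{Lip}_0$ take finitely many values. Write $\bar u_v=u_{f_v}-\mathbb Eu_{f_v}$ and $q_v=q_{f_v}$.

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\bar u_v/(2\theta)}\le1+2/n$. The Donsker–Varadhan inequality, with reference measure $\mathbb P_V\otimes\mathbb P_X$, gives
$$\mathbb E\,\bar u_V(X)\le2\theta\,(I+2/n),\qquad\mathbb E\,q_V(X)\le4\theta\,(I+2/n).$$
As $\mathbb Eh\le6\kappa/n$, we obtain $\mathbb Ef_V(X)\le C\kappa(I+1/n)$. This is the first claim, by (2) for a single draw. Taking $n=\lceil1/I\rceil$ gives (3), the cases $I\in\{0,\infty\}$ being trivial.

For the converse, take a bounded $f\in\mathrm{Lip}_0$, and let $V$ be the sign of $Z_f$ on a sample of size $n$. By symmetry, $I(V;X_1)\le1/n$ and $\mathbb E[Vf(X_1)]=\mathbb E|Z_f|/n$. Hence $\mathbb E|Z_f|\le2K\sqrt n$. The central limit theorem gives $\operatorname{Var}f\le2\pi K^2$, and truncation extends this to all $f\in\mathrm{Lip}$. ∎

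## Appendix B. Regularity of the profile

We use two standard facts (Boucheron et al., 2013, Chapters 11 and 12). Let $F$ be a finite family of centred functions, with $|f|\le a$ and $m\operatorname{Var}f\le v$, and let $Y=\max_FZ_f$. Bousquet's form of Talagrand's inequality states that, for $x\ge0$,
$$\mathbb P\big(Y>\mathbb EY+\sqrt{2x(v+2a\,\mathbb EY)}+ax/3\big)\le e^{-x}.$$
If $F=-F$, symmetrisation and contraction give $\mathbb E\max_F\sum_if(X_i)^2\le v+Ca\,\mathbb EY$.

For the centred functions $\bar u_f=u_f-\mathbb Eu_f$ of Lemma 12, we can take $a=2\theta$ and $v=5\theta^2$. So $Y=\max_FZ_{u_f}$ satisfies
$$\mathbb P\big(Y>2\,\mathbb EY+C\theta(1+x)\big)\le e^{-x}.\tag{8}$$
If $F=-F$, then also
$$\|Y\|_2\le C(\mathbb EY+\theta),\qquad\mathbb E\max_F\sum_i\bar u_f(X_i)^2\le C\theta(\theta+\mathbb EY).\tag{9}$$

### B.1 Proof of (4)

By rounding, it is enough to show that $\beta(K)\le C(K/k)\beta(k)$ for integers $K\ge k\ge1$. Let $k_0$ be a universal integer, chosen below. Since $\beta(k_0)\le2^{k_0}\kappa$, the case $k<k_0$ follows from the case $k=k_0$. So assume $k\ge k_0$.

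Take $F\subset\mathrm{Lip}_0$ with $|F|\le2^K$, and enlarge it so that $F=-F$ and $|F|\le2^{2K}$. Apply Lemma 12 with $l=k$, so that $\theta\le256\beta(k)$. The moment bound in (7) gives
$$\mathbb E\max_FR_f\le\frac{\log|F|+2}\lambda\le C\,\frac Kk\,\beta(k).$$
It remains to bound the mean of $Y=\max_FZ_{u_f}$.

Let $V\in F$ attain this maximum. Let $J$ contain each index independently with probability $p=k/(k_0K)$, independently of $S$. Set $T_f=\sum_{i\in J}\bar u_f(X_i)$. Averaging over $J$ and using (9), we find
$$\mathbb ET_V=p\,\mathbb EY,\qquad\mathbb ET_V^2\le p^2\,\mathbb EY^2+p\,\mathbb E\sum_i\bar u_V(X_i)^2\le C_1^2\,(p\,\mathbb EY+\theta)^2,$$
where $C_1$ does not depend on $k_0$.

The sub-sample carries little information about $V$. For $i\notin A$, independence gives $I(V;X_i|X_A)=I(V,X_A;X_i)$, which increases with $A$. The chain rule then yields
$$I(V;J,X_J)\le p\sum_iI(V;X_i|X_1,\dots,X_{i-1})=p\,I(V;S)\le\frac{2k\log2}{k_0}.$$

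Let $V_1,\dots,V_{2^k-1}$ be independent copies of $V$, independent of $(S,J)$, and set
$$Q=\max\big(0,T_{V_1},\dots,T_{V_{2^k-1}}\big).$$
Each $T_f$ is the conditional mean of $Z_{u_f}$ given $(J,X_J)$. So $\mathbb EQ\le\beta(k)$, by Jensen's inequality.

If $V$ were replaced by one more independent copy, the event $E=\{T_V>Q\}$ would have probability at most $2^{-k}$, by symmetry. Data processing for the indicator of $E$ therefore gives
$$\mathbb P(E)\le\frac{I(V;J,X_J)+\log2}{k\log2}\le\frac3{k_0}.$$
Since $T_V\le Q+|T_V|\mathbf 1_E$, the Cauchy–Schwarz inequality yields
$$p\,\mathbb EY\le\beta(k)+C_1\sqrt{3/k_0}\,(p\,\mathbb EY+\theta).$$
Choose $k_0\ge12C_1^2$. Then $p\,\mathbb EY\le2\beta(k)+\theta$, so $\mathbb EY\le C(K/k)\beta(k)$. We conclude by (7). ∎

From now on, $\bar\omega$ is the least concave majorant of $\omega_m$ on $[0,\infty)$, extended to $\infty$ by continuity. By (4), it vanishes at $0$ and satisfies
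$$\omega_m\le\bar\omega\le C\omega_m\quad\text{on }[1,\infty].$$
Being concave and non-negative, it is non-decreasing and subadditive.

### B.2 A variable-length maximal inequality

We first show that large values at different sample points can be combined in a single Lipschitz function.

**Lemma 13.** *For integers $l\ge1$ and $1\le r\le m$, we have $r\theta_l\le C(\beta(rl)+r^2\kappa)$.*

*Proof.* Take $F\subset\mathrm{Lip}_0$ with $|F|\le2^l$. A maximum of $r$ members of $F$ has mean at most $r\kappa$. So by Lemma 10(ii), each of the at most $2^{rl}$ functions
$$\big(\max(f_1,\dots,f_r)-(r+4)\kappa\big)_+,\qquad f_1,\dots,f_r\in F,$$
has mean at most $4\kappa/m$. These functions are non-negative and lie in $\mathrm{Lip}$. For $i\le r$, choose $f_i$ to maximise $f(X_i)$. This shows that
$$\beta(rl)\ge r\,\mathbb E\max_Ff(X)-r(r+4)\kappa-4\kappa.$$
Taking the supremum over $F$ gives the claim. ∎

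**Proposition 14.** *For every sequence $f_1,f_2,\dots$ in $\mathrm{Lip}$,*
$$\mathbb E\sup_j\big(Z_{f_j}-C\beta(\log_2(2j))\big)_+\le C\kappa.$$

*Proof.* We may assume that the functions are centred and, by monotone convergence, finitely many. For $n\ge0$, put $B=2^n\kappa$. Let $F_n$ consist of the $f_j$ with $B/2<\beta(\log_2(2j))\le B$. Since $\mathbb EH\le10\kappa$, it is enough to prove, for each non-empty $F_n$, that
$$\mathbb E\Big(\max_{F_n}Z_f-H-CB\Big)_+\le C\kappa\,2^{-n}.\tag{10}$$

Let $j$ be the largest index in $F_n$, and let $k=\lfloor\log_2(2j)\rfloor$. Then $|F_n|\le2^k$ and $\beta(k)\le B$. We apply Lemma 12 with
$$r=\min\big(m,\lfloor2^{n/2}\rfloor\big),\qquad l=\lceil k/r\rceil.$$
We claim that $r\theta\le CB$. If $r>k$, then $l=1$ and $\theta\le256\kappa$. If $r\le k$, then $rl\le2k$, and the claim follows from Lemma 13 and (4).

*The large values.* We have $\lambda B\ge c\,lr\ge ck$, and $\lambda\ge c/\kappa$. So for a large enough universal $C_2$, (7) gives
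$$\mathbb E\Big(\max_{F_n}R_f-C_2B\Big)_+\le\lambda^{-1}2^ke^{2-C_2\lambda B}\le C\kappa\,e^{-2^n}.$$

*The bounded part.* Let $Y=\max_{F_n}Z_{u_f}$, so that $\mathbb EY\le B$. If $r=m$, then $Y\le2m\theta\le CB$ surely. Otherwise $r\ge2^{n/2-1}$, and so $\theta\le C\kappa2^{n/2}$. Integrating (8) over $x\ge2^{n/2}$ then gives
$$\mathbb E(Y-CB)_+\le C\kappa\,2^{n/2}e^{-2^{n/2}}.$$

Together with (7), these estimates prove (10). ∎

Since $\beta\ge\kappa$ on $[1,\infty)$, it follows that any random index $N\ge1$ satisfies
$$\frac1m\,\mathbb EZ_{f_N}\le C\,\mathbb E\,\bar\omega\big(\log_2(2N)\big).\tag{11}$$

### B.3 Proof of (5)

For the lower bound, let $V$ be the maximiser in a family of at most $2^t$ functions, and use (2). For $t=\infty$, the upper bound is immediate from (2).

Now let $t<\infty$, and let $V$ be finite-valued with $I(V;S)\le t$. We use the strong functional representation lemma (Li and El Gamal, 2018). It provides a variable $\Xi$, independent of $S$, such that $V$ is a function of $(S,\Xi)$ and the conditional entropy of $V$ given $\Xi$ is at most $C(1+I(V;S))$.

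Given $\Xi$, order the values of $V$ by decreasing conditional probability, and let $N$ be the rank of $V$. A value of rank $j$ has conditional probability at most $1/j$, so $\mathbb E\log N\le Ct$. Apply (11) conditionally on $\Xi$, and then Jensen's inequality:
$$\frac1m\,\mathbb EZ_{f_V}\le C\,\mathbb E\,\bar\omega(\log_2(2N))\le C\,\bar\omega(Ct)\le C\,\omega_m(t).$$
By (2), this completes the proof of Theorem 3. ∎

## Appendix C. Proofs of the chained bounds

By (1), we have $\mathcal R\le\mathcal B$. We prove that $\mathcal B\le C\mathcal M$ and $\mathcal M\le C\mathcal R$. Write $\varphi(t)=\bar\omega(b\wedge t)$, which is non-decreasing and subadditive.

### C.1 The upper bound in Theorem 5

Fix $\mu$, and let $\varepsilon_k=2^{-k}\Delta$. For each $k\ge1$, cover $\mathcal W$ by balls $B(t_j,\varepsilon_k/2)$ chosen in turn. We take $t_j$ among the uncovered points, with $\mu(B(t_j,\varepsilon_k/4))$ at least half of its supremum over those points. The process stops by compactness.

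Let $j_k(w)$ be the index of the first ball containing $w$. The balls $B(t_j,\varepsilon_k/4)$ are disjoint, and $w$ was uncovered when each of the first $j_k(w)$ centres was chosen. Hence
$$j_k(w)\le\frac2{\mu(B(w,\varepsilon_k/4))}.$$

The level sets of $(j_1,\dots,j_k)$ form nested partitions, with cells of diameter at most $\varepsilon_k$. Sending each cell to one of its points defines a refining sequence of nets. Put $L_k(w)=\sum_{l\le k}\log_2(2j_l(w)^2)$. By subadditivity,
$$\sum_{k\ge1}\varepsilon_k\varphi(L_k(w))\le2\sum_{l\ge1}\varepsilon_l\,\varphi\big(\log_2(2j_l(w)^2)\big)\le C\int_0^\Delta\varphi\Big(\log_2\frac2{\mu(B(w,\varepsilon))}\Big)\mathrm d\varepsilon.\tag{12}$$

The sum of $2^{-L_k}$ over the cells of level $k$ is at most one. So the cells can be numbered in such a way that each has number at most $2^{L_k}$. For any algorithm with $I(W;S)\le b$, (11) and (5) now give
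$$\mathcal T(W_k)\le C\min\big\{\mathbb E\,\bar\omega(L_k(W)),\ \bar\omega(b)\big\}.$$

Let $k_\star$ be the first level at which $L_{k_\star}(w_\star)>b$ for some $w_\star$, with $k_\star=\infty$ if there is none. The terms of (1) with $k<k_\star$ sum to at most $C\,\mathbb E\sum_k\varepsilon_k\varphi(L_k(W))$. The remaining terms sum to at most $C\varepsilon_{k_\star}\bar\omega(b)=C\varepsilon_{k_\star}\varphi(L_{k_\star}(w_\star))$. Applying (12) and taking the infimum over $\mu$ gives $\mathcal B\le C\mathcal M$. ∎

### C.2 Proof of Proposition 7

Use the nets above, with $b=\infty$ and $\pi_0\equiv w_0$. For each $k$, apply Proposition 14 to the $1$-Lipschitz functions
$$\pm\big(\ell(\pi_k(w),\cdot)-\ell(\pi_{k-1}(w),\cdot)\big)/\varepsilon_{k-1},$$
numbered so that their indices are at most $2^{L_k(w)+1}$. We obtain random variables $\xi_k\ge0$, with $\mathbb E\xi_k\le C\omega_m(1)$, such that for all $w$
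$$|g_S(w)-g_S(w_0)|\le\sum_{k\ge1}\varepsilon_{k-1}\big(C\bar\omega(L_k(w))+\xi_k\big).$$
We conclude by (12), and by Markov's inequality for $\sum_k\varepsilon_{k-1}\xi_k$. ∎

### C.3 From trees to losses

First take $w_0,w_1$ at distance $\Delta$, and let $\ell(w,x)=-d_{\mathcal W}(w,w_0)f(x)$ with $f\in\mathrm{Lip}$. The algorithm that outputs $w_1$ when $Z_f>0$, and $w_0$ otherwise, shows that
$$\mathcal R\ge\tfrac12\,\Delta\,\omega_m(1).\tag{13}$$

From now on, $\varepsilon_k=64^{-k}\Delta$. We consider finite rooted trees whose nodes are labelled by pairs $(k,t)\in\mathbb N\times\mathcal W$. An internal node $v=(k,t)$ has $N_v$ children $(k+2,t_i)$, where $1\le N_v\le2^{b/2}$ and
$$d_{\mathcal W}(t_i,t)\le2\varepsilon_k,\qquad d_{\mathcal W}(t_i,t_j)>\varepsilon_{k+1}\quad(i\ne j).$$
Its *weight* is $\varepsilon_k\,\omega_m(\log_2N_v)$. The *value* of the tree is the smallest total weight of a branch from the root to a leaf.

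**Lemma 15.** *Every such tree has value at most $C\mathcal R$.*

*Proof.* **Pruning.** Cut each branch at the first node whose strict ancestors satisfy $\prod_vN_v>2^{b/2}$. Suppose that the parent of this node has level $k$. The weight removed from the branch is at most $\varepsilon_k\omega_m(b/2)$. By subadditivity of $\bar\omega$, the weight kept is at least
$$\varepsilon_k\sum_v\omega_m(\log_2N_v)\ge c\,\varepsilon_k\,\omega_m(b/2).$$
So the value drops by at most a constant factor. A uniformly random descent now reaches each leaf with probability at least $2^{-b}$. There are therefore at most $2^b$ leaves, and any algorithm that outputs a leaf has $I(W;S)\le b$.

**The loss.** To each non-root node $v=(k,t)$, attach the $1$-Lipschitz function
$$\chi_v(w)=\min\big\{8\varepsilon_k,\ (16\varepsilon_k-d_{\mathcal W}(w,t))_+\big\}.$$
It is constant on $B(t,8\varepsilon_k)$. Siblings have disjoint supports, and the supports of all strict descendants of $v$ lie in $B(t,4\varepsilon_k)$. So for each $w$, the nodes with $\chi_v(w)>0$ form a chain. We claim that
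$$\sum_v|\chi_v(w)-\chi_v(w')|\le7\,d_{\mathcal W}(w,w').\tag{14}$$

Let $\eta=d_{\mathcal W}(w,w')$. The nodes with $8\varepsilon_k\le2\eta$ contribute at most $5\eta$, by summing a geometric series along each of the two chains. Now consider a node $v=(k,t)$ with $8\varepsilon_k>2\eta$. If a strict descendant of $v$ belongs to either chain, then both $w$ and $w'$ lie in $B(t,8\varepsilon_k)$, and $v$ contributes nothing. So only the last node of each chain can contribute, each by at most $\eta$. This proves (14).

Hence, for any choice of $f_v\in\mathrm{Lip}$, the loss $\ell(w,x)=-\frac17\sum_v\chi_v(w)f_v(x)$ is admissible.

**The algorithm.** For each internal node $v$, choose a list of $N_v$ functions in $\mathrm{Lip}$ with $\mathbb E\max Z_f\ge\frac12\beta(\log_2N_v)$. Assign them to the children of $v$ by a uniformly random bijection, independently across nodes and independently of $S$. The algorithm starts at the root and moves to the child whose function has the largest $Z_f$, breaking ties by position in the list. It outputs the point $W$ labelling the leaf it reaches.

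Conditionally on $S$, this path is a uniformly random descent. It is therefore independent of $S$. At $W$, the non-zero $\chi_v$ are exactly those on the path, and a child of a node of level $k$ has $\chi_v(W)=\varepsilon_k/512$. So the average of $\mathcal G$ over the bijections is at least $c$ times the mean weight of a random branch, and hence at least $c$ times the value of the tree. Some fixed choice of bijections does at least as well. ∎

If $\mathcal W\subset\mathbb R^d$, then (14) holds on all of $\mathbb R^d$. We can then mollify the $\chi_v$ and truncate the $f_v$, preserving admissibility and changing $\mathcal G$ arbitrarily little. The same applies to (13). This justifies the remark after Theorem 5.

### C.4 The lower bound in Theorem 5

Let $\rho_k(w)$ be the supremum of the values of the trees with root $(k,w)$. By Lemma 15, $0\le\rho_k\le C\mathcal R$. Put $\psi(t)=\omega_m(t\wedge(b/2))$.

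Suppose that $t_1,\dots,t_j\in B(w,2\varepsilon_k)$ are at mutual distance greater than $\varepsilon_{k+1}$. Attach trees with roots $(k+2,t_i)$ below $(k,w)$, keeping only $\lfloor2^{b/2}\rfloor$ of them if $j$ is larger. This shows that
$$\rho_k(w)\ge\varepsilon_k\psi(\log_2j)+\min_{i\le j}\rho_{k+2}(t_i).\tag{15}$$

We build nested partitions, starting from $\{\mathcal W\}$, whose cells of level $k$ have diameter at most $2\varepsilon_k$. To split a cell of level $k$, we choose centres $t_1,t_2,\dots$ in turn. The centre $t_j$ lies in the part of the cell not yet assigned, and maximises $\rho_{k+2}$ there up to an error $\varepsilon_k\omega_m(1)$. The $j$-th sub-cell is the intersection of this part with $B(t_j,\varepsilon_{k+1})$. The process stops by compactness.

Let $j_{k+1}(w)$ be the index of the sub-cell containing $w$. The point $w$ was unassigned when each of the first $j_{k+1}(w)$ centres was chosen, so (15) gives
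$$\varepsilon_k\psi(\log_2j_{k+1}(w))\le\rho_k(w)-\rho_{k+2}(w)+\varepsilon_k\omega_m(1).$$
Summing over $k$ and using (13), we obtain for every $w$
$$\sum_{l\ge1}\varepsilon_{l-1}\psi(\log_2j_l(w))\le\rho_0(w)+\rho_1(w)+2\Delta\,\omega_m(1)\le C\mathcal R.\tag{16}$$

Give the centre of each cell of level $k\ge1$ the mass $2^{-k}\prod_{l\le k}(2j_l^2)^{-1}$. The total mass is at most one, and we complete it to a probability measure $\mu$. For $\varepsilon\ge\varepsilon_k$,
$$\log_2\frac2{\mu(B(w,\varepsilon))}\le\sum_{l\le k}\big(3+2\log_2j_l(w)\big).$$
Since $b\ge2$, (4) gives $\varphi(\log_2j)\le C\psi(\log_2j)$ for all integers $j\ge1$. Splitting the integral at the points $\varepsilon_k$ and using the subadditivity of $\varphi$, we find
$$\int_0^\Delta\varphi\Big(\log_2\frac2{\mu(B(w,\varepsilon))}\Big)\mathrm d\varepsilon\le C\sum_{l\ge1}\varepsilon_{l-1}\big(\omega_m(1)+\psi(\log_2j_l(w))\big)\le C\mathcal R,$$
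by (13) and (16). Hence $\mathcal M\le C\mathcal R$, which completes the proof of Theorem 5. ∎
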